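# The Exact Number of Sigma Points Needed for $O(h^3)$ Error with Elliptical Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unscented transformation approximates the mean and covariances of a function of a $c$-dimensional random vector from $2c+1$ function values. Ahn and Chan (2011) proved an $O(h^2)$ error rate when the input covariance is proportional to a small step size $h$. We determine the cost of improving this rate on their class of analytic functions. We assume exact function values and a known elliptical input law with a density and all exponential moments, such as the normal law. Exactly $\min\{c^2+c+1,\,(c+1)(c+4)/2\}$ values are needed for error $O(h^3)$. With fewer, every deterministic scheme, even an adaptive and nonlinear one, has worst-case error of order at least $h^{5/2}$ in the mean. For large $c$ this count is about half of Möller's lower bound for fifth-degree cubature. For every $k$, we attain error $O(h^{k+1})$ with $\binom{c+k}{c}+\binom{c+k-1}{c}$ points and signed weights. This number is exactly minimal if the same points must serve all step sizes in $[h/2,h]$.

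KEYWORDS: Unscented transformation; Sigma points; Lower bound; Cubature; Finite differences.

## 1. INTRODUCTION

The unscented transformation (UT) of Julier and Uhlmann (1997) propagates a mean and a covariance matrix through a nonlinear map by evaluating the map at $2c+1$ sigma points. For a symmetric input with covariance $h\mathbf P^*$, Ahn and Chan (2011, Theorem 4) showed, under moment and derivative bounds, that its errors are $O(h^2)$. Each evaluation may require solving a differential equation, so we ask how many evaluations a better rate costs.

The usual route to $O(h^3)$ is a cubature formula that is exact up to degree five. For normal inputs there are such formulas with $2c^2+1$ points (McNamee and Stenger 1967) and with $c^2+3c+3$ points (Lu and Darmofal 2004). None has fewer than $c^2+c+1$ (Möller 1979). Easley and Berry (2021) treated general inputs by approximately matching four moments.

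An error rate, however, does not require exactness, and the sigma points may approach the mean faster than $\sqrt h$. Shrinking the points is the idea of the scaled UT (Julier 2002). Papakonstantinou, Amir and Warn (2022) used it to recover the accuracy of the UT from $c+2$ points. Lower bounds for exact cubature therefore do not answer our question.

The closest mathematical work concerns limits of tensor decompositions. Flavi, Jelisiejew and Michałek (2024) bounded border ranks by taking symmetric powers. In our setting their idea amounts to composing a $(c+2)$-point formula for the Laplacian $k$ times, which uses $\binom{c+k+1}{k}$ points. That count has the correct leading term but is not minimal for any $k\ge2$. We give a different construction, which saves $\binom{c+k-1}{k-2}$ points. We prove matching lower bounds for the rate $h^3$ when $c\ge4$, and at every order when the points serve a range of step sizes. To our knowledge, these exact counts are new.

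Section 2 defines the schemes under study, Section 3 states their optimal rates, and Section 4 lists what remains open. The longer proofs are in the Appendix.

## 2. SIGMA-POINT SCHEMES

Let $\mathbf x_h=\mathbf m+\sqrt h\,\mathbf L\mathbf z$ for $0<h\le1$, where $\mathbf L\mathbf L^T=\mathbf P^*$ is positive definite. Throughout, $\mathbf z\in\mathbb R^c$ has a known spherically symmetric density and identity covariance, and $Ee^{s|\mathbf z|}<\infty$ for all $s$. This covers the normal law. It also covers the uniform law on a ball, which satisfies the moment condition of Ahn and Chan.

Fix $K>0$. Following their derivative condition, let $\mathcal F$ be the class of real entire functions with
$$|\partial^\alpha f(\mathbf m)|\le K^{|\alpha|}\quad\text{for every multi-index }\alpha .$$
For a vector function $f$ with components in $\mathcal F$, put $\mathbf y=f(\mathbf x_h)$. Given points $\mathbf x^{(i)}$ and real weights $W^{(i)}$, the UT formulas for $E(\mathbf y)$, $\mathbf P_{\mathbf y}=\operatorname{Cov}(\mathbf y)$ and $\mathbf P_{\mathbf{xy}}=\operatorname{Cov}(\mathbf x_h,\mathbf y)$ are
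$$
\begin{aligned}
\hat{\mathbf y}&=\sum_i W^{(i)}f(\mathbf x^{(i)}),\\
\hat{\mathbf P}_{\mathbf y}&=\sum_i W^{(i)}\{f(\mathbf x^{(i)})-\hat{\mathbf y}\}\{f(\mathbf x^{(i)})-\hat{\mathbf y}\}^T,\\
\hat{\mathbf P}_{\mathbf{xy}}&=\sum_i W^{(i)}(\mathbf x^{(i)}-\mathbf m)\{f(\mathbf x^{(i)})-\hat{\mathbf y}\}^T .
\end{aligned}\tag{1}
$$
Our constructions have this form, with points and weights that do not depend on $f$. Our lower bounds concern the mean of a scalar function and allow much more general methods.

**Definition 1.** An *$N$-point scheme* is a deterministic procedure that evaluates $f$ exactly at no more than $N$ points and returns an arbitrary function of the results. It may depend on $h$, and each point may depend on the earlier values. Define
$$e_N(h)=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F}|Ef(\mathbf x_h)-\hat y|,\qquad 
e_N^*(h)=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F}\ \sup_{h/2\le t\le h}|Ef(\mathbf x_t)-\hat y_t|.$$
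In $e^*_N$, all the estimates $\hat y_t$ are computed from the same $N$ values.

The second quantity is relevant when the step size or the noise level is tuned after $f$ has been evaluated.

An *$N$-point functional* is a linear combination of at most $N$ point evaluations. The letter $C$ denotes positive constants free of $h$ and $f$, and $\asymp$ denotes equality of orders as $h\to0$. Let $\mathcal P_d$ be the polynomials of degree at most $d$, with any fixed norm. Let $\mathcal S_d$ be the homogeneous polynomials of degree $d$, and $\mathcal H_d\subset\mathcal S_d$ the harmonic ones. Write $s_d=s_d(c)=\dim\mathcal S_d$, $q(\mathbf z)=|\mathbf z|^2$ and $\Lambda(p)=Ep(\mathbf z)$.

Call a family of functions *regular* if, for each $\alpha$, all its members satisfy a common bound $|\partial^\alpha g(\mathbf x)|\le C_\alpha e^{C_\alpha|\mathbf x|}$. We use only two properties of $\mathcal F$: it is regular, and $\mathcal F\cap\mathcal P_d$ is the unit ball of a norm on $\mathcal P_d$. Both survive an affine change of variables, so all proofs take $\mathbf m=0$ and $\mathbf L=\mathbf I$.

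## 3. PROPERTIES OF OPTIMAL SCHEMES

For $p\in\mathcal S_{2j}$, the numbers $\Lambda(p)$ and $\Delta^jp$ are both fixed positive multiples of the average of $p$ over the unit sphere. It suffices to check this on the powers $(\mathbf u^T\mathbf z)^{2j}$, which span $\mathcal S_{2j}$. Odd moments vanish, so Taylor's theorem gives, uniformly over any regular family,
$$Eg(\mathbf x_t)=\sum_{j=0}^k a_jt^j\Delta^jg(0)+O(t^{k+1}),\qquad a_j=\frac{Ez_1^{2j}}{(2j)!}>0. \tag{2}$$

The first lemma removes adaptivity and nonlinearity. It is the classical argument of Smolyak and Bakhvalov (Bakhvalov 1971).

**Lemma 1.** *Suppose a scheme estimates $Ef(\mathbf x_t)$ with error at most $e$ on $\mathcal F$. Let $\mathbf x^{(i)}$ be the points it selects for $f=0$. For each $d$ there are weights such that*
$$\Big|Ep(\mathbf x_t)-\sum_iW^{(i)}p(\mathbf x^{(i)})\Big|\le Ce\|p\|,\qquad p\in\mathcal P_d.$$
*In particular, if $e_N(h)=o(h^{d/2})$ along a sequence $h\to0$, then $\Lambda$ is a limit of $N$-point functionals on $\mathcal P_d$.*

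*Proof.* If $p\in\mathcal F\cap\mathcal P_d$ vanishes at these points, the scheme returns the same answer for $p$ and $-p$. Hence $|Ep(\mathbf x_t)|\le e$. By the Hahn–Banach theorem, the expectation restricted to the polynomials vanishing at the points extends to $\mathcal P_d$ with norm at most $Ce$. The difference between the expectation and this extension is a combination of the evaluations. For the last claim, apply the inequality to $p(\cdot/\sqrt h)$. □

Define
$$N_k=\binom{c+k}{c}+\binom{c+k-1}{c}.$$
Thus $N_0=1$, $N_1=c+2$ and $N_2=(c+1)(c+4)/2$.

**Lemma 2.** *For $k\ge0$ and $0<\varepsilon\le1$, there is an $N_k$-point functional $D_\varepsilon$ such that*
$$|D_\varepsilon g-\Delta^kg(0)|\le C\varepsilon\|g\|_{C^{2k+1}([-1,2]^c)}$$
*for all smooth $g$, where $C$ depends only on $c$ and $k$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Let $c\ge1$ and $k\ge0$. For each $h$ there is a set of at most $N_k$ points with the following property. For every $0<t\le h$, there are real weights for which all three estimates (1) for the input $\mathbf x_t$ have error $O(h^{k+1})$, uniformly in $t$ and over $\mathcal F$.*

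*Proof.* See Appendix A. □

Our main result gives the exact cost of gaining one order over the UT.

**Theorem 2.** *Let*
$$N^*=\min\Big\{c^2+c+1,\ \frac{(c+1)(c+4)}2\Big\},$$
*so that $N^*=3,7,13$ for $c=1,2,3$, and $N^*=N_2$ for $c\ge4$.*

1. *With $N^*$ points, all three estimates (1) can be given error $O(h^3)$, uniformly over $\mathcal F$.*
2. *If $N<N^*$, then $e_N(h)\ge Ch^{5/2}$ for all small $h$.*
3. *If $c+2\le N<\binom{c+2}2$, then $e_N(h)\asymp h^2$.*

*Proof.* See Appendix B. □

**Remark 1.** For $c\ge2$, part 3 applies to $N=2c+1$. No deterministic scheme with the budget of the UT can therefore improve the worst-case rate of Ahn and Chan for the mean. When $c=20$, the UT uses 41 points, and the rate $h^3$ needs exactly 252. An exact fifth-degree formula needs at least 421.

**Theorem 3.**

1. *For all $c\ge1$ and $k\ge0$, we have $e_N^*(h)\asymp h^{k+1}$ whenever $N_k\le N<N_{k+1}$.*
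2. *Fix $k\ge2$. As $c\to\infty$, the least $N$ for which $e_N(h)=O(h^{k+1})$ lies between $N_k-O(c^{k-2})$ and $N_k$.*

*Proof.* See Appendix C. □

**Remark 2.** Part 1 determines the order of $e_N^*$ for every dimension and every budget. Its proof also shows that the number of points in Lemma 2 is minimal. Since $N_k\sim c^k/k!$, part 2 determines the first two terms of the cost for a single step size. Möller's bound for exact formulas of degree $2k+1$ is asymptotic to $2c^k/k!$.

The last result shows what is paid for going below Möller's bound.

**Theorem 4.** *Suppose a linear rule $\sum_iW^{(i)}f(\mathbf x^{(i)})$ with at most $c^2+c$ points has error $O(h^3)$ for the mean, uniformly over $\mathcal F$. Then, for all small $h$, some weight is negative and*
$$\sum_i|W^{(i)}|\,|\mathbf x^{(i)}-\mathbf m|^2\ge C. \tag{3}$$
*For $c\ge8$ and small $h$, there is an explicit $N^*$-point rule for which all three estimates (1) have error $O(h^3)$ and the sum in (3) is bounded.*

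*Proof.* See Appendix D. □

**Remark 3.** By (3), the weights must be unbounded if the points approach the mean. Such rules amplify noise in the function values. The rule of Appendix D has weights of order $h^{-2}$. The general construction of Appendix A minimizes only the number of points and can be much worse conditioned.

## 4. CONCLUSION

For the elliptical inputs of Section 2 and $c\ge4$, raising the error rate from $h^2$ to $h^3$ takes exactly $(c+1)(c+4)/2$ evaluations. When one set of points serves a range of step sizes, the cost of every order is known exactly. Two questions about a single step size remain open. For $k\ge3$ we have not closed the gap of $O(c^{k-2})$ points in Theorem 3. For $\binom{c+2}{2}\le N<N^*$ we have shown only that the order of $e_N(h)$ lies between $h^{5/2}$ and $h^2$.

## APPENDIX A. DERIVATION OF RESULTS FOR THEOREM 1

We split $\Delta^k$ into operators of lower order located at vertices of the unit cube, and discretize each of them.

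Let $(a)_j$ and $[a]_j$ be the rising and falling factorials, extended to vectors by taking products over the coordinates. For $\mathbf a\in(0,\infty)^c$ and $d\ge0$, put
$$\Gamma_{\mathbf a,d}(g)=\sum_{|\alpha|=d}(\mathbf a)_\alpha\frac{\partial^\alpha g(0)}{\alpha!},\qquad 
\ell_d=\binom{c+\lfloor d/2\rfloor}{c}+\binom{c+\lceil d/2\rceil-1}{c}.$$

**Step 1: an $\ell_d$-point formula for $\Gamma_{\mathbf a,d}$.** The nodes in this step resemble those of Grundmann and Möller (1978). Let $A$ be the sum of the entries of $\mathbf a$. For an integer $n\ge0$, let $\beta$ have the Dirichlet-multinomial law
$$\Pr(\beta)=\frac{n!}{(A)_n}\frac{(\mathbf a)_\beta}{\beta!},\qquad \beta\in\mathbb Z_{\ge0}^c,\quad|\beta|=n.$$
Apply the identity $\sum_{|\beta|=n}(\mathbf a)_\beta/\beta!=(A)_n/n!$ with $\mathbf a+\alpha$ in place of $\mathbf a$. Writing $j=|\alpha|$, we get
$$E[\beta]_\alpha=\frac{(\mathbf a)_\alpha}{(A)_j}[n]_j,\qquad 
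E[-\mathbf a-\beta]_\alpha=(-1)^jE(\mathbf a+\beta)_\alpha=\frac{(\mathbf a)_\alpha}{(A)_j}[-A-n]_j .$$
Denote the law of $\beta$ by $\nu_n$, and the law of $-\mathbf a-\beta$ by $\nu_{-A-n}$. For both kinds of index $\tau$,
$$\int[\xi]_\alpha\,d\nu_\tau(\xi)=\frac{(\mathbf a)_\alpha}{(A)_j}[\tau]_j. \tag{A.1}$$

Let $\mathcal T$ consist of $0,\dots,\lfloor d/2\rfloor$ and the numbers $-A-n$ with $0\le n<\lceil d/2\rceil$. It has $d+1$ elements. Define
$$\mu_{\mathbf a,d}=(A)_d\sum_{\tau\in\mathcal T}\frac{\nu_\tau}{\prod_{\tau'\in\mathcal T\setminus\{\tau\}}(\tau-\tau')}.$$
This signed measure has at most $\ell_d$ atoms. The divided difference on $\mathcal T$ sends $[\tau]_j$ to 0 for $j<d$ and to 1 for $j=d$. By (A.1), $\mu_{\mathbf a,d}$ annihilates all polynomials of degree less than $d$, and it integrates $\xi^\alpha$ to $(\mathbf a)_\alpha$ when $|\alpha|=d$. Hence, for small $\eta>0$,
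$$\eta^{-d}\int g(\eta\xi)\,d\mu_{\mathbf a,d}(\xi)=\Gamma_{\mathbf a,d}(g)+O\big(\eta\|g\|_{C^{d+1}([-1/8,1/8]^c)}\big). \tag{A.2}$$

**Step 2: splitting $\Delta^k$.** For a scalar $|\xi|\le1/8$, the roots of $r^2-r=\xi$ are
$$r_0=\frac{1-\sqrt{1+4\xi}}2,\qquad r_1=\frac{1+\sqrt{1+4\xi}}2 .$$
Put $v_0=r_1/(r_1-r_0)$ and $v_1=1/\{r_1(r_1-r_0)\}$. All four functions are smooth. Since $r_0r_1=-\xi$, the functions $t_j=v_0r_0^j+\xi v_1r_1^j$ satisfy
$$t_0=1,\qquad t_1=0,\qquad t_{j+2}=t_{j+1}+\xi t_j.$$
By induction, $t_{2j}$ is a monic polynomial of degree $j$, and $t_{2j+1}$ is a polynomial of degree at most $j$.

For $\sigma\in\{0,1\}^c$ and $\xi\in[-1/8,1/8]^c$, define
$$g_\sigma(\xi)=g\big(r_{\sigma_1}(\xi_1),\dots,r_{\sigma_c}(\xi_c)\big)\prod_iv_{\sigma_i}(\xi_i).$$
With $\mathbf a=(1/2,\dots,1/2)$, set
$$Gg=\Gamma_{\mathbf a,k}\Big(\sum_\sigma\xi^\sigma g_\sigma\Big).$$

For a monomial $g=\mathbf z^\gamma$, the inner sum is $\prod_it_{\gamma_i}(\xi_i)$. If $|\gamma|\le2k$, this has degree less than $k$ unless $\gamma=2\alpha$ with $|\alpha|=k$. In that case its leading term is $\xi^\alpha$, and
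$$Gg=(\mathbf a)_\alpha=\frac{(2\alpha)!}{4^k\alpha!}=\frac{\Delta^k\mathbf z^{2\alpha}}{4^kk!}.$$
Therefore
$$4^kk!\,Gg=\Delta^kg(0),\qquad g\in\mathcal P_{2k}. \tag{A.3}$$
Moreover, $(1/2)_{j+1}=\frac12(3/2)_j$ gives, for every smooth $g$,
$$Gg=\sum_{|\sigma|\le k}2^{-|\sigma|}\,\Gamma_{\mathbf a+\sigma,\,k-|\sigma|}(g_\sigma). \tag{A.4}$$

**Step 3: proof of Lemma 2.** Replace each term of (A.4) by its approximation (A.2). The resulting functional $G_\eta$ satisfies
$$|G_\eta g-Gg|\le C\eta\|g\|_{C^{k+1}([-1,2]^c)}$$
for $0<\eta\le\eta_0(c,k)$. It uses at most $\sum_{j\le k}\binom cj\ell_{k-j}$ values of $g$. Since $\sum_d\ell_du^d=(1+u)^2/(1-u^2)^{c+1}$, this count is the coefficient of $u^k$ in
$$\frac{(1+u)^{c+2}}{(1-u^2)^{c+1}}=\frac{1+u}{(1-u)^{c+1}},$$
which is $N_k$. Now define
$$D_\varepsilon g=4^kk!\,\varepsilon^{-2k}\,G_\eta\{g(\varepsilon\,\cdot)\},\qquad\eta=\eta_0\varepsilon^{2k+1}.$$
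Normalize $\|g\|_{C^{2k+1}([-1,2]^c)}=1$. Replacing $G_\eta$ by $G$ changes $D_\varepsilon g$ by $O(\varepsilon)$. The function $g(\varepsilon\,\cdot)$ differs from its Taylor polynomial of degree $2k$ by $O(\varepsilon^{2k+1})$ in $C^k([-1,2]^c)$, and $G$ is bounded in that norm. Lemma 2 now follows from (A.3).

**Step 4: proof of Theorem 1.** Multiplication by $q$ does not change averages over the unit sphere. By the observation preceding (2), there are constants $b_j>0$ such that $\Delta^k(q^{k-j}g)(0)=b_j\Delta^jg(0)$ for $0\le j\le k$. Put
$$u_t=\sum_{j=0}^k\frac{a_j}{b_j}t^jq^{k-j},\qquad Q_tg=D_\varepsilon(u_tg),\qquad\varepsilon=h^{k+1}.$$
The points of $Q_t$ do not depend on $t$. By Lemma 2 and (2),
$$Q_tg=Eg(\mathbf x_t)+O(h^{k+1}) \tag{A.5}$$
uniformly for $t\le h$ and over any regular family.

Taking $g=f_i$ proves the claim for the mean and shows that $\hat{\mathbf y}$ is bounded. The functions $(f_i-\hat y_i)(f_j-\hat y_j)$ and $x_i(f_j-\hat y_j)$ then form a regular family. Their expectations are $(\mathbf P_{\mathbf y})_{ij}+O(h^{2k+2})$ and $(\mathbf P_{\mathbf{xy}})_{ij}$, respectively. Applying (A.5) to them proves the other two claims. □

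## APPENDIX B. DERIVATION OF RESULTS FOR THEOREM 2

For $c\ge4$, part 1 is Theorem 1 with $k=2$. For $c=1,2,3$, take an antipodal pair, a regular hexagon and a regular icosahedron, respectively. Their vertices average $\mathcal P_5$ exactly over the sphere (Stroud 1971). Place them at radius $\rho\sqrt h$, where $\rho^2=E|\mathbf z|^4/c$, with total weight $c/\rho^2$. Give the remaining weight to the origin. This rule is exact on $\mathcal P_5$, so it satisfies (A.5) with $k=2$ and $t=h$, and part 1 follows as before. The upper bound in part 3 is Theorem 1 with $k=1$.

For the lower bounds we pass to limits of vanishing ideals, following the border apolarity method of Buczyńska and Buczyński (2021). The main task is to identify the only possible limit, which we do with a trace inequality.

If part 2 fails, Lemma 1 gives a sequence of $N$-point functionals converging to $\Lambda$ on $\mathcal P_5$, with $N<N^*$. For $d\le5$, consider the subspaces of $\mathcal P_d$ that vanish at their points. Along a subsequence these have constant dimension and converge to a subspace $J_d$. The following properties pass to the limit:
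$$\mathcal P_1J_d\subset J_{d+1},\qquad\Lambda(J_d)=0,\qquad n_d\le n_{d+1}\le N,\quad\text{where } n_d=\dim(\mathcal P_d/J_d). \tag{B.1}$$

If $p\in J_2$, then $p^2\in J_4$, so $\Lambda(p^2)=0$ and $p=0$. Hence
$$N\ge n_2=1+c+s_2=\binom{c+2}2 .$$
This used convergence on $\mathcal P_4$ only, so Lemma 1 with $d=4$ proves the lower bound in part 3. It also proves part 2 for $c=1$. From now on, let $c\ge2$ and $r=n_3-n_2$.

**Step 1: a constraint on $J_3$.** Put $\kappa=Ez_1^4/3$. For $u\in\mathcal S_3$ we have $\Lambda(z_iu)=\frac\kappa2\partial_i\Delta u$. Thus $\tilde u=u-\frac\kappa2\Delta u$ is the unique element of $u+\mathcal P_2$ with $\Lambda(\tilde u\mathcal P_2)=0$. By (B.1),
$$J_3=\{\tilde u:u\in U\}$$
for a subspace $U\subset\mathcal S_3$ of codimension $r$.

In the rest of this appendix, orthogonality refers to the inner product $\langle p,g\rangle=\{p(\partial)g\}(0)$. It is invariant under the orthogonal group, and multiplication by $z_i$ is adjoint to $\partial_i$. In particular, $\mathcal S_3=\mathcal H_3\oplus q\mathcal S_1$ is an orthogonal sum. Let $V$ be the orthogonal complement of $U$ in $\mathcal S_3$, so $\dim V=r$. We write $V^c$ for the $c$-tuples of elements of $V$.

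A polynomial $g=g_0+\dots+g_4$, with $g_j\in\mathcal S_j$, is orthogonal to $\mathcal P_1J_3$ exactly when
$$g_3-\tfrac\kappa2qg_1\in V,\qquad \omega:=\nabla g_4-\tfrac\kappa2q\nabla g_2\in V^c.$$
These $g$ form a space of dimension at least $n_4\ge n_3=1+c+s_2+r$. The triples $(g_0,g_1,g_3)$ contribute $1+c+r$ dimensions, so the pairs $(g_2,g_4)$ contribute at least $s_2$.

The field $q\nabla g_2$ is a gradient exactly when $z_i\partial_jg_2=z_j\partial_ig_2$ for all $i,j$, that is, when $g_2$ is a multiple of $q$. The map $(g_2,g_4)\mapsto\omega$ therefore has a one-dimensional kernel. Its full image $M=\nabla\mathcal S_4+q\nabla\mathcal S_2$ satisfies
$$\dim M=s_4+s_2-1,\qquad\dim(M\cap V^c)\ge s_2-1. \tag{B.2}$$

**Step 2: a trace inequality.** The projection of $p\in\mathcal S_3$ onto $q\mathcal S_1$ is $q\Delta p/(2c+4)$. Applied to each component, it maps $M$ onto $M_1=q\nabla\mathcal S_2\subset M$. Hence
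$$M=M_1\oplus M_3,\qquad M_3=M\cap\mathcal H_3^c,\qquad\dim M_3=s_4-1 .$$

Let $\Pi=(\Pi_{ij})$ be the orthogonal projection of $\mathcal H_3^c$ onto $M_3$, written in blocks acting on $\mathcal H_3$. The space $M_3$ is invariant under the action of the orthogonal group on vector fields. So the symmetric operator $\sum_i\Pi_{ii}$ commutes with the action of this group on $\mathcal H_3$. That action is irreducible, so the operator is a scalar $\theta$. Taking traces gives
$$\theta=\frac{s_4-1}{s_3-c}=\frac{c^2+3c+6}{4c}.$$

For a subspace $Y\subset\mathcal H_3$, let $\Pi'$ be the orthogonal projection onto $Y^c$. Then
$$\dim(M_3\cap Y^c)\le\operatorname{tr}(\Pi\Pi')=\theta\dim Y. \tag{B.3}$$

We will also use the concave quadratic
$$\varphi(s)=\binom{c+1}2-\binom{c-s+1}2-\theta s.$$
It has $\varphi(1)=3(c-2)(c+1)/(4c)$ and $\varphi(c)=(c-3)(c+2)/4$. Consequently,
$$\varphi(s)>1\qquad\text{for }1\le s\le c\text{ and }c\ge4. \tag{B.4}$$

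**Step 3: identifying $J_3$.** The quadratic forms whose first derivatives lie in a given $j$-dimensional subspace of $\mathcal S_1$ form a space of dimension $\binom{j+1}2$.

Let $d=\dim(V\cap\mathcal H_3)$, so that the projection of $V$ onto $q\mathcal S_1$ has dimension $r-d$. Project $M\cap V^c$ onto $M_1$. The image has dimension at most $\binom{r-d+1}2$, and the kernel lies in $M_3\cap(V\cap\mathcal H_3)^c$. By (B.2) and (B.3),
$$\binom{c+1}2-1\le\binom{r-d+1}2+\theta d. \tag{B.5}$$

For $c=2$, this excludes $r=0$, so $N\ge7$. For $c=3$ we have $\theta=2$. The left side is then 5, while the right side is at most 4 if $r\le2$. So $N\ge13$. This proves part 2 for $c\le3$.

Now let $c\ge4$. Then $N^*=n_2+c+1$, so $N\le n_2+c$ and $r\le c$. Inequality (B.5) gives $\varphi(d)\le1$, and (B.4) forces $d=0$. Then (B.5) forces $r=c$. Therefore
$$V=\{ql+Tl:l\in\mathcal S_1\}$$
for a linear map $T:\mathcal S_1\to\mathcal H_3$. Let $s$ be its rank.

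Every element of $M\cap V^c$ has the form $(q\partial_ig+T\partial_ig)_{i\le c}$ with $g\in\mathcal S_2$. Its $M_3$-component lies in $(\operatorname{Im}T)^c$, and this component vanishes only if all $\partial_ig$ lie in $\ker T$. By (B.2) and (B.3) again,
$$\binom{c+1}2-1\le\binom{c-s+1}2+\theta s.$$
So $s=0$ by (B.4). We conclude that $V=q\mathcal S_1$, that $J_3=\mathcal H_3$, and that
$$n_3=n_4=n_5=n_2+c. \tag{B.6}$$

**Step 4: the last point.** For $j\ge1$ we have $\mathcal S_1\mathcal H_j=\mathcal H_{j+1}\oplus q\mathcal H_{j-1}$. Indeed, $z_ip-q\partial_ip/(c+2j-2)$ is harmonic for $p\in\mathcal H_j$, Euler's identity gives $\mathcal H_{j+1}\subset\mathcal S_1\mathcal H_j$, and the derivatives $\partial_ip$ span $\mathcal H_{j-1}$ by irreducibility.

Let $I$ be the ideal generated by $\mathcal H_3$. Its part of degree four is thus $\mathcal H_4\oplus q\mathcal H_2$, and it contains $\mathcal S_5$. A complement of $I$ is
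$$B=\mathcal P_2\oplus q\mathcal S_1\oplus\mathbb Rq^2,\qquad\dim B=n_2+c+1.$$
By (B.1), $I\cap\mathcal P_d\subset J_d$ for $d=4,5$. By (B.6), there is a nonzero $g\in B\cap J_4$, and $J_5=(I\cap\mathcal P_5)\oplus\mathbb Rg$.

Since $z_ig\in J_5$, we have $z_ig\equiv\lambda_ig\pmod I$ for some scalar $\lambda_i$. As $z_i^5\in I$, this scalar is zero. Write $g=g_0+g_1+g_2+ql+bq^2$, with $g_j\in\mathcal S_j$ and $l\in\mathcal S_1$. The ideal $I$ is homogeneous, so $z_i$ times each of these five terms lies in $I$. Hence
$$z_1^2g_0,\quad g_1^2,\quad g_2^2,\quad ql^2$$
all lie in $I\cap\mathcal P_4$, on which $\Lambda$ vanishes. This gives $g_0=g_1=g_2=l=0$. Finally, $\Lambda(g)=0$ gives $b=0$, which contradicts $g\ne0$. □

## APPENDIX C. DERIVATION OF RESULTS FOR THEOREM 3

The upper bounds in both parts follow from Theorem 1.

**Part 1.** Let $k\ge1$, and suppose that $e_N^*(h)=o(h^k)$ along a sequence. It suffices to show that $N\ge N_k$.

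Fix distinct $\tau_0,\dots,\tau_k\in[1/2,1]$. Choose $\gamma_j$ such that $\sum_j\gamma_j\tau_j^i$ is 0 for $0\le i<k$ and 1 for $i=k$. By (2), for $p\in\mathcal P_{4k}$,
$$\sum_j\gamma_jEp(\mathbf x_{\tau_jh})=a_kh^k\Delta^kp(0)+O(h^{k+1}\|p\|).$$
Lemma 1 approximates each of these expectations within $o(h^k)\|p\|$, using the same $N$ points for all $j$. Thus $p\mapsto\Delta^kp(0)$ is a limit of $N$-point functionals on $\mathcal P_{4k}$. It follows that the bilinear form $(p,g)\mapsto\Delta^k(pg)(0)$ on $\mathcal P_{2k}$ has rank at most $N$.

This form pairs $\mathcal S_j$ only with $\mathcal S_{2k-j}$. For $j\le k$ that pairing has rank $s_j$, because $\Delta^k(p^2q^{k-j})>0$ for nonzero $p\in\mathcal S_j$. The total rank is $s_k+2\sum_{j<k}s_j=N_k$.

**Part 2.** We use a commutator argument of the kind due to Strassen (1983), which Degani, Schiff and Tannor (2005) developed for exact cubature. Let $c\ge3$ and suppose $e_N(h)=O(h^{k+1})$. By Lemma 1, there are $N$-point functionals $\Lambda'(p)=\sum_jW^{(j)}p(\mathbf z^{(j)})$ converging to $\Lambda$ on $\mathcal P_{2k+1}$. Eventually the form $\Lambda'(pg)$ is nondegenerate on $\mathcal P_k$.

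Let $R:\mathcal P_k\to\mathbb R^N$ be evaluation at the points. Define $S:\mathbb R^N\to\mathcal P_k$ by
$$\Lambda'(g\,S\mathbf v)=\sum_jW^{(j)}g(\mathbf z^{(j)})v_j\qquad\text{for all }g\in\mathcal P_k.$$
Then $SR=\mathbf I$. Let $Z_i$ be the diagonal matrix of the $i$th coordinates of the points, and put $A_i'=SZ_iR$. Since $Z_1$ and $Z_2$ commute,
$$A_1'A_2'-A_2'A_1'=SZ_2(\mathbf I-RS)Z_1R-SZ_1(\mathbf I-RS)Z_2R.$$
This has rank at most $2(N-\dim\mathcal P_k)$. Also $\Lambda'(gA_i'p)=\Lambda'(gz_ip)$ for $p,g\in\mathcal P_k$. So $A_i'$ converges to the operator $A_i$ that multiplies by $z_i$ and projects onto $\mathcal P_k$ in the inner product $\Lambda(pg)$. The same rank bound holds for $A_1A_2-A_2A_1$.

The polynomials $p\in\mathcal P_k$ orthogonal to $\mathcal P_{k-1}$ form a space of dimension $s_k$, and they have the parity of $k$. For such $p$, parity gives $A_ip\in\mathcal P_{k-1}$, so
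$$(A_1A_2-A_2A_1)p=z_1A_2p-z_2A_1p.$$
Suppose this vanishes. Then $A_1p=z_1g$ and $A_2p=z_2g$ for a unique $g\in\mathcal P_{k-2}$, which has the parity of $k$. Both $z_1(p-g)$ and $z_2(p-g)$ are orthogonal to $\mathcal P_k$.

If, in addition, $p-g$ vanishes on $z_1=z_2=0$, then it lies in $z_1\mathcal P_{k-1}+z_2\mathcal P_{k-1}$ and is orthogonal to itself. In that case $p=g$, and so $p=0$. Restricting $p-g$ to $z_1=z_2=0$ therefore maps this kernel injectively into the polynomials in $c-2$ variables of degree at most $k$ and the parity of $k$. It follows that
$$N\ge\binom{c+k}c+\frac12\Big\{s_k(c)-\sum_{0\le j\le k/2}s_{k-2j}(c-2)\Big\}.$$
Since $s_k(c)-s_k(c-2)=s_{k-1}(c)+s_{k-1}(c-1)$, the right side is $N_k-O(c^{k-2})$. □

## APPENDIX D. DERIVATION OF RESULTS FOR THEOREM 4

**The lower bound.** This is a quantitative form of Möller's argument. Put $\mathbf z^{(i)}=\mathbf x^{(i)}/\sqrt h$ and $\Lambda_h(p)=\sum_iW^{(i)}p(\mathbf z^{(i)})$. Then $\Lambda_h-\Lambda=O(\sqrt h)$ on $\mathcal P_5$.

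A bounded number of sufficiently thin equatorial bands cannot cover the sphere. So there is a linear form $l$ of norm one with $|l(\mathbf z^{(i)})|\ge\delta|\mathbf z^{(i)}|$ for all $i$, where $\delta>0$ depends only on $c$.

The pairs $(p,g)\in\mathcal S_2\times(\mathcal S_2\oplus\mathbb R)$ form a space of dimension $c^2+c+1$. Choose a nonzero pair with $p+lg=0$ at every nonzero $\mathbf z^{(i)}$, and with $g(0)=0$ if the origin is one of the points. Then $p(p+lg)$ vanishes at all the points. Since $lpg$ is odd,
$$\Lambda_h(p^2)=-\Lambda_h(lpg)=O(\sqrt h\,\|p\|\|g\|).$$
For small $h$, the form $\Lambda_h(p^2)$ is uniformly positive definite on $\mathcal P_2$. Hence $\|p\|\le C\sqrt h\|g\|$, and in particular $g\ne0$. At every point, $|g(\mathbf z^{(i)})|\le C\|p\|\,|\mathbf z^{(i)}|$. Therefore
$$\|g\|^2\le C\Lambda_h(g^2)\le C\|g\|^2\sum_i|W^{(i)}|\,|\mathbf x^{(i)}|^2,$$
which proves (3). As $\sum_iW^{(i)}|\mathbf x^{(i)}|^2=ch+O(h^3)$, some weight is negative.

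**The explicit rule.** Let $c\ge8$ and $\kappa=Ez_1^4/3$. Let $\mathbf v_0,\dots,\mathbf v_c\in\mathbb R^c$ be the regular simplex with $\mathbf v_i^T\mathbf v_j=\delta_{ij}-1/(c+1)$. The directions of its vertices and edge midpoints are classical in cubature (Stroud 1971; Lu and Darmofal 2004). We use:

- the points $h(\mathbf v_i+\mathbf v_j)$ for $i<j$, each with weight $\kappa/h^2$;
- the points $hb_1\mathbf v_i$ and $hb_2\mathbf v_i$, with weights $-\kappa w_1/h^2$ and $-\kappa w_2/h^2$.

There are $\binom{c+1}2+2(c+1)=N^*$ points. We require the moments $\gamma_j=w_1b_1^j+w_2b_2^j$ to satisfy
$$\gamma_0=\frac c2-\frac{h^2}{(c+1)\kappa},\qquad\gamma_2=c-1-\frac h\kappa,\qquad\gamma_3=c-3,\qquad\gamma_4=c-7. \tag{D.1}$$

For $\mathbf u\in\mathbb R^c$, put $p_d=\sum_i(\mathbf u^T\mathbf v_i)^d$, so that $p_1=0$ and $p_2=|\mathbf u|^2$. For $d=1,2,3,4$, the sum $\sum_{i<j}\{\mathbf u^T(\mathbf v_i+\mathbf v_j)\}^d$ equals
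$$0,\qquad(c-1)p_2,\qquad(c-3)p_3,\qquad(c-7)p_4+3p_2^2,$$
respectively. Under (D.1), the rule applied to $(\mathbf u^T\mathbf x)^d$ for $d=0,\dots,4$ therefore returns $1$, $0$, $h|\mathbf u|^2$, $0$ and $3\kappa h^2|\mathbf u|^4$. So it is exact on $\mathcal P_4$.

It remains to solve (D.1) in real numbers. The determinant of the matrix $(\gamma_{i+j})_{0\le i,j\le2}$ is quadratic in the free entry $\gamma_1$, with leading coefficient $-\gamma_4\ne0$. Its discriminant is
$$4(\gamma_2\gamma_4-\gamma_3^2)(\gamma_0\gamma_4-\gamma_2^2),$$
which equals $4(c+1)^2(c+2)>0$ at $h=0$.

Put $\tau=\sqrt{c+2}>3$. At $h=0$, take $\gamma_1=(\tau^3-2\tau^2-2\tau+5)/(\tau-3)$. Direct substitution gives
$$(\tau-2)(\tau+1)\gamma_{j+2}-\tau(\tau-3)\gamma_{j+1}-2(\tau-3)\gamma_j=0,\qquad j=0,1,2.$$
The matrix is thus singular, and it has rank two because $\gamma_2\gamma_4-\gamma_3^2=-2(c+1)$. The characteristic polynomial of this recurrence has two real roots of opposite signs.

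The simple root $\gamma_1$, the kernel of the matrix, and the two characteristic roots all vary continuously for small $h$. Take the characteristic roots as $b_1,b_2$, and determine $w_1,w_2$ from $\gamma_0,\gamma_1$. The recurrence then yields (D.1), with $b_1,b_2,w_1,w_2$ real and bounded.

The points are $O(h)$ and the weights are $O(h^{-2})$, so the sum in (3) is bounded. For $g$ in a regular family, subtract its Taylor polynomial of degree four. The rule maps the remainder to $O(h^{-2}h^5)=O(h^3)$, and the remainder has expectation $O(h^3)$ by (2). Hence (A.5) holds with $k=2$ and $t=h$, and the three error bounds follow as in Appendix A. □
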